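# LARGER CONVERGENCE BALLS FOR THE NEWTON–POTRA SOLVER, AND NEWTON'S RADIUS FOR INTEGRAL DIVIDED DIFFERENCES UNDER A PAIRED LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence radius of the Newton–Potra solver for $F(x)+Q(x)=0$ tends to zero as the Lipschitz constant $q$ of the second divided difference of $Q$ grows. We show that this loss is unnecessary. For integral divided differences and Lipschitz derivatives in real Banach spaces, the solver converges on the ball given by the optimal formula for Newton's solver, provided that the Lipschitz constant of $Q'$ is measured on pairs of increments. The paired constant is at most twice the ordinary one, and in the maximum norm it does not exceed the usual entrywise bound. The radius is optimal in every nonzero space. With the ordinary constant and $q>0$, Newton's ball is invariant for all problems only in dimension one. Under the classical Lipschitz conditions, with first order constant $p$, the term $4qr^2$ in the equation for the radius can be lowered to $3qr^2$ for arbitrary divided differences and to $2qr^2$ for integral ones. When $3qr\le p$, these equations give the largest invariant convergence balls valid in all Banach spaces.

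**MSC 2010.** 65H10, 65J15, 49M15.

**Keywords.** nonlinear equation, Newton–Potra solver, local convergence, optimal radius, divided difference.

## 1. INTRODUCTION

Let $F$ and $Q$ map a subset $D$ of a real Banach space $E_1$ into a real Banach space $E_2$, with $F$ Fréchet differentiable. We approximate a solution $x_*$ of

$$H(x)\equiv F(x)+Q(x)=0. \tag{1}$$

When the derivative of $Q$ is inconvenient to use, it can be replaced by divided differences $Q(x,y)$. The Newton–Potra solver [10] is

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge0,\\ A_n&=F'(x_n)+Q(x_n,x_{n-1})+Q(x_{n-2},x_n)-Q(x_{n-2},x_{n-1}).\end{aligned} \tag{2}$$

Without $Q$ it is Newton's solver. For $F=0$ it is the solver of order $1.839\ldots$ due to Traub [12] and Potra [6].

Let $2l$, $p$ and $q$ be the Lipschitz constants, normalized at $x_*$, of $F'$ and of the divided differences of $Q$ of orders one and two. Following [6], Shakhno, Babjak and Yarmola [10] proved convergence on the ball whose radius solves

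$$3(l+p)r+4qr^2=1. \tag{3}$$

Argyros, Shakhno, Shunkin and Yarmola [3, Theorem 3] refined the constants by using center conditions and restricted domains. For $F=0$, see also [1, 2, 7, 9]. Convergence under conditions on first order divided differences alone was studied in [4, 11]. The radii in [3, 10] tend to zero as the second order constants grow. In contrast, Newton's solver applied to $H$ has the optimal radius $1/(3(l+p))$ of Rheinboldt [8] and Traub and Woźniakowski [13].

We ask how much of Newton's ball solver (2) retains. Our main result, Theorem 4, concerns the integral divided difference

$$Q(x,y)=\int_0^1Q'(y+t(x-y))\,dt. \tag{4}$$

For scalar equations, separable nonlinearities and Hammerstein operators, (4) is computed from ordinary difference quotients. If $F'$ and $Q'$ are Lipschitz continuous, we obtain a radius of at least

$$\frac1{3(l+\hat p)}, \tag{5}$$

with no second order condition. Here $2\hat p$ is a Lipschitz constant of $Q'$ for pairs of increments. One can always take $\hat p=2p$. One can take $\hat p=p$ on the real line, and also when $p$ is the usual entrywise bound in the maximum norm. In those cases (5) is exactly Newton's radius.

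For arbitrary divided differences under the conditions of [10], we replace $4q$ in (3) by $3q$ and obtain a radius of at least $1/(3l+7p)$. For (4) we replace $4q$ by $2q$. Cubic polynomials show that no larger invariant ball can be guaranteed in either case when $3qr\le p$, and in particular when $q\le p(l+p)$.

Section 2 treats integral divided differences, and Section 3 treats arbitrary ones and compares the results with [3, 10]. Section 4 proves optimality. A numerical example and conclusions follow in Sections 5 and 6.

## 2. LOCAL CONVERGENCE OF SOLVER (2) WITH INTEGRAL DIVIDED DIFFERENCES

Write $U(x_*,r)=\{x:\|x-x_*\|<r\}$, and let $U=U(x_*,R)\subset D$.

**Definition 1.** A divided difference of order one of $Q$ is a family of bounded linear operators $Q(x,y):E_1\to E_2$, given for all $x,y\in U$, with $Q(x,y)(x-y)=Q(x)-Q(y)$.

**Definition 2.** A divided difference of order two is a family of bounded bilinear operators $Q(x,y,z)$ with $Q(x,y,z)(y-z)=Q(x,y)-Q(x,z)$.

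Throughout, we assume that $H(x_*)=0$ and that the bounded inverse $\Gamma=(F'(x_*)+Q(x_*,x_*))^{-1}$ exists. We also assume that, for some $0\le l_0\le l$ and all $x,y\in U$,

$$\|\Gamma(F'(x)-F'(x_*))\|\le2l_0\|x-x_*\|, \tag{6}$$

$$\|\Gamma(F'(x)-F'(y))\|\le2l\|x-y\|. \tag{7}$$

Put

$$\lambda=\int_0^1\min\{2l(1-t),\,2l_0(1+t)\}\,dt=l-\frac{(l-l_0)^2}{l+l_0},\qquad L=2l_0+\lambda,$$

with $\lambda=0$ if $l=0$. Thus $L\le2l_0+l$, and $L=3l$ if $l_0=l$.

The *classical conditions* of [10] require that, for all $x,y,u,v\in U$,

$$\|\Gamma(Q(x,y)-Q(u,v))\|\le p(\|x-u\|+\|y-v\|), \tag{8}$$

$$\|\Gamma(Q(u,x,y)-Q(v,x,y))\|\le q\|u-v\|. \tag{9}$$

Condition (9) implies

$$\|\Gamma(Q(u,x)-Q(u,y)-Q(v,x)+Q(v,y))\|\le q\|u-v\|\|x-y\|. \tag{10}$$

We allow $q=\infty$. This means that the conditions involving $q$ are not assumed, and that entries containing $q$ are dropped from all minima.

Set $w_n=x_n-x_*$, $\varepsilon_n=\|w_n\|$ and

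$$G(u,v)=\Gamma\big(Q(x_*+u,x_*+v)-Q(x_*,x_*)\big),$$

$$B_n=G(w_n,w_{n-1})+G(w_{n-2},w_n)-G(w_{n-2},w_{n-1}),\qquad N_n=B_n-G(w_n,0).$$

The following lemma contains the standard part of the argument.

**Lemma 3.** *Suppose that $\|B_n\|\le\beta(r)$ and $\|N_n\|\le\nu(r)$ whenever $\varepsilon_n,\varepsilon_{n-1},\varepsilon_{n-2}\le r<R$. Suppose also that $Lr+\beta(r)+\nu(r)<1$ for $0\le r<\rho$. Then, for all $x_{-2},x_{-1},x_0\in U(x_*,\min\{R,\rho\})$, process (2) is well defined, stays in this ball and converges to $x_*$. Moreover,*

$$\varepsilon_{n+1}\le\frac{\lambda\varepsilon_n+\|N_n\|}{1-2l_0\varepsilon_n-\|B_n\|}\,\varepsilon_n\le\varepsilon_n,\qquad n\ge0. \tag{11}$$

*Proof.* Let $r$ be the largest initial error, and suppose that $\varepsilon_n,\varepsilon_{n-1},\varepsilon_{n-2}\le r$. We have

$$\Gamma A_n=I+\Gamma(F'(x_n)-F'(x_*))+B_n.$$

By the Banach lemma, $A_n$ is invertible and $\|(\Gamma A_n)^{-1}\|\le(1-2l_0\varepsilon_n-\|B_n\|)^{-1}$. Next,

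$$\Gamma A_nw_{n+1}=\Gamma(A_nw_n-H(x_n))=\int_0^1\Gamma\big(F'(x_n)-F'(x_*+tw_n)\big)w_n\,dt+N_nw_n.$$

By (6) and (7), the integral has norm at most $\lambda\varepsilon_n^2$. This gives the first inequality in (11). Its factor is at most $(\lambda r+\nu(r))/(1-2l_0r-\beta(r))$, which is less than one and independent of $n$. Induction completes the proof. □

**Theorem 4.** *Let $Q$ be continuously differentiable on $U$, with divided difference (4). Let $0<p\le\hat p$ and $0\le q\le\infty$. Assume (10) and, whenever $x,y,x+h,y+k\in U$,*

$$\|\Gamma(Q'(x)-Q'(y))\|\le2p\|x-y\|, \tag{12}$$

$$\|\Gamma(Q'(x+h)-Q'(x)+Q'(y+k)-Q'(y))\|\le2\hat p\max\{\|h+k\|,\|h-k\|\}. \tag{13}$$

*Let $\rho$ be the positive root of*

$$r\big[L+p+2\min\{\hat p,\ p+qr\}\big]=1. \tag{14}$$

*In particular, $\rho\ge1/(L+3\hat p)\ge1/(3(l+\hat p))$ for every $q$. Then, for all $x_{-2},x_{-1},x_0\in U(x_*,\min\{R,\rho\})$, process (2) is well defined, stays in this ball and converges to $x_*$, with*

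$$\varepsilon_{n+1}\le\frac{\lambda\varepsilon_n+\nu_n}{1-(2l_0+p)\varepsilon_n-\nu_n}\,\varepsilon_n, \tag{15}$$

*where*

$$\nu_n=\min\Big\{\frac{\hat p}{2}\big(\max\{\varepsilon_n,\varepsilon_{n-1}\}+\max\{\varepsilon_n,\varepsilon_{n-2}\}\big),\ \ p\varepsilon_n+q\varepsilon_{n-1}\varepsilon_{n-2}\Big\}.$$

*Proof.* Write $x,y,z$ for $w_n,w_{n-1},w_{n-2}$, and put $\Phi(u)=\Gamma(Q'(x_*+u)-Q'(x_*))$. Then $G(u,v)$ is the mean of $\Phi$ over the segment $[u,v]$, and

$$N_n=G(x,y)+G(z,x)-G(z,y)-G(x,0).$$

We bound $\|N_n\|$ by each of the two entries in $\nu_n$.

*First bound.* Splitting a segment at its midpoint gives

$$G(u,v)=\int_0^{1/2}\big[\Phi((1-s)u+sv)+\Phi((1-s)v+su)\big]\,ds.$$

Use this formula for the first three terms of $N_n$. For the last term use $G(x,0)=2\int_0^{1/2}\Phi((1-2s)x)\,ds$. Regrouping, we obtain

$$N_n=\int_0^{1/2}\big[\Delta_s(y,z)+\Delta_s(z,y)\big]\,ds,$$

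where

$$\begin{aligned}\Delta_s(y,z)={}&\big[\Phi((1-s)y+sx)-\Phi((1-s)y+sz)\big]\\&+\big[\Phi((1-s)x+sz)-\Phi((1-s)x-sx)\big].\end{aligned}$$

All arguments lie in $U(0,R)$. The two increments of the argument are $s(x-z)$ and $s(x+z)$. Their sum is $2sx$ and their difference is $-2sz$. Hence (13) gives

$$\|\Delta_s(y,z)\|\le4\hat ps\max\{\|x\|,\|z\|\},$$

and the same holds with $y$ and $z$ interchanged. Since $\int_0^{1/2}4s\,ds=\frac12$, the first bound follows.

*Second bound.* Let $q<\infty$. Restrict $\Phi$ to the finite-dimensional span of $x,y,z$, and convolve it with a smooth probability density of small support. The resulting map and its segment means inherit the bounds (12) and (10) on a slightly smaller ball. The convolutions converge uniformly to $\Phi$ as the support shrinks, so it suffices to treat smooth $\Phi$.

In that case $\|\Phi'\|\le2p$. The mixed derivative of $G$ at $(u,u)$ is $\int_0^1t(1-t)\,dt\;\Phi''(u)=\Phi''(u)/6$, so (10) gives $\|\Phi''\|\le6q$. Consider the Hermite–Genocchi integral

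$$J(u,v,w)=\iint_{s,t\ge0,\ s+t\le1}\Phi'\big(u+s(v-u)+t(w-u)\big)\,ds\,dt.$$

It is symmetric in $u,v,w$, and the fundamental theorem of calculus gives $G(u,v)-G(u,w)=J(u,v,w)(v-w)$. Therefore

$$N_n=J(x,y,0)y+J(x,y,z)(x-y)=J(x,y,z)x-\big[J(x,y,z)-J(x,y,0)\big]y.$$

The triangle of integration has area $1/2$, and the integral of $t$ over it is $1/6$. Thus $\|J\|\le p$ and $\|J(x,y,z)-J(x,y,0)\|\le q\|z\|$. This proves $\|N_n\|\le p\|x\|+q\|y\|\|z\|$.

Finally, (12) gives $\|G(x,0)\|\le p\|x\|$, so $\|B_n\|\le p\varepsilon_n+\nu_n$. Apply Lemma 3 with $\nu(r)=r\min\{\hat p,p+qr\}$ and $\beta(r)=pr+\nu(r)$. □

We call (13) the *paired Lipschitz condition*. Its right-hand side is the one in the definition of an absolutely summing operator, taken for two vectors. With $k=0$ it gives (12) for $p=\hat p$. Conversely, it requires no smoothness beyond (12), as the next result shows. Below, $C(S)$ is the space of real continuous functions on a compact space $S$.

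**Proposition 5.**

(a) *Condition (12) implies (13) with $\hat p=\kappa p$, where*

$$\kappa=\sup\big\{\tfrac12(\|u+v\|+\|u-v\|):\ u,v\in E_1,\ \|u\|,\|v\|\le1\big\}$$

*is the constant of Baronti, Casini and Papini [5]. One has $\kappa\le2$ always, $\kappa\le\sqrt2$ in Hilbert space, and $\kappa=1$ in dimension one.*

(b) *Let $E_1=C(S)$. Suppose that a positive linear operator $P$ on $C(S)$ satisfies $|\Gamma(Q'(x)-Q'(y))v|\le P|x-y|$ pointwise, for $x,y\in U$ and $\|v\|\le1$. Then (12) and (13) hold with $p=\hat p=\|P\|/2$. In particular, if $E_1=\mathbb R^m$ has the maximum norm, $Q\in C^2$, and $|\partial_j\partial_k(\Gamma Q)_i|\le c_{ijk}$ on $U$, one can take*

$$p=\hat p=\frac12\max_i\sum_{j,k}c_{ijk}.$$

(c) *Let $Q(x)=K(\varphi\circ Tx)$, where $T:E_1\to C(S)$ and $K:C(S)\to E_2$ are bounded linear operators and $\varphi:\mathbb R\to\mathbb R$ has an $M$-Lipschitz derivative. Then one can take $p=\hat p=\frac12M\|\Gamma K\|\|T\|^2$.*

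*Proof.* (a) Applying the definition of $\kappa$ to $h+k$ and $h-k$, after scaling, gives $\|h\|+\|k\|\le\kappa\max\|h\pm k\|$. The bounds on $\kappa$ follow from the triangle inequality, the parallelogram law, and the identity $|s|+|t|=\max|s\pm t|$ for real numbers.

(b) The same identity gives $\big\||h|+|k|\big\|=\max\|h\pm k\|$ in $C(S)$. The operator in (13), applied to $v$ with $\|v\|\le1$, is bounded pointwise by $P(|h|+|k|)$. For $\mathbb R^m$, take the matrix $P_{ik}=\sum_jc_{ijk}$.

(c) Here $Q'(x)v=K((\varphi'\circ Tx)\,Tv)$. So the left side of (13) is at most $M\|\Gamma K\|\|T\|\,\big\||Th|+|Tk|\big\|$, and we conclude as in (b). □

## 3. LOCAL CONVERGENCE OF SOLVER (2) WITH ARBITRARY DIVIDED DIFFERENCES

For other divided differences, such as the coordinatewise one, the midpoint argument is not available. Instead we regroup terms in the manner of the invertibility estimate in [3, 6].

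**Theorem 6.** *Let $a\ge0$, $b>0$ and $0\le q\le\infty$. Suppose that, for $\|u\|,\|v\|<R$,*

$$\|G(u,v)-G(0,v)\|\le a\|u\|, \tag{16}$$

$$\|G(u,v)-G(u,0)\|\le b\|v\|, \tag{17}$$

$$\|G(u,v)-G(u,0)-G(0,v)\|\le q\|u\|\|v\|. \tag{18}$$

*Let $\rho'$ be the positive root of*

$$r\big[L+a+2b+2\min\{b,qr\}+\min\{2b,qr\}\big]=1. \tag{19}$$

*Then, for all $x_{-2},x_{-1},x_0\in U(x_*,\min\{R,\rho'\})$, process (2) is well defined, stays in this ball and converges to $x_*$, with*

$$\varepsilon_{n+1}\le\frac{(\lambda+b)\varepsilon_n+\varepsilon_{n-1}\min\{2b,\,q(\varepsilon_n+\varepsilon_{n-2})\}}{1-(2l_0+a+b)\varepsilon_n-\varepsilon_{n-1}\min\{2b,\,q\varepsilon_{n-2}\}}\,\varepsilon_n. \tag{20}$$

*Proof.* Put $V(u,v)=G(u,v)-G(u,0)$. Conditions (17) and (18) say that $\|V(u,v)\|\le b\|v\|$ and $\|V(u,v)-V(0,v)\|\le q\|u\|\|v\|$. Hence

$$\|V(u,v)-V(u',v)\|\le\|v\|\min\{2b,\ q(\|u\|+\|u'\|)\}.$$

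With $x,y,z$ standing for $w_n,w_{n-1},w_{n-2}$, we have

$$B_n=[G(x,y)-G(0,y)]+V(z,x)-[V(z,y)-V(0,y)],$$

$$N_n=V(z,x)+[V(x,y)-V(z,y)].$$

Estimating each term, we see that Lemma 3 applies with

$$\beta(r)=r(a+b+\min\{2b,qr\}),\qquad\nu(r)=r(b+2\min\{b,qr\}),$$

and that (11) gives (20). □

**Corollary 7.** *In Theorems 4 and 6 the R-order of convergence is at least $(1+\sqrt5)/2$. If $q<\infty$, it is at least $1.839\ldots$*

*Proof.* The hypotheses of Theorem 4 imply (16)–(18) with $a=b=p$. So in both cases (20) holds for large $n$, with denominator at least $1/2$. Since the errors do not increase, $\varepsilon_{n+1}\le C\varepsilon_n\varepsilon_{n-1}$. If $q<\infty$, then (20) and this inequality at the preceding index give

$$\varepsilon_{n+1}\le C'\varepsilon_n(\varepsilon_n+\varepsilon_{n-1}\varepsilon_{n-2})\le C''\varepsilon_n\varepsilon_{n-1}\varepsilon_{n-2}.$$

Rescale the errors so that the constant becomes one. Induction from a large index then bounds them by $\vartheta^{\tau^n}$ for some $\vartheta<1$, where $\tau>1$ solves $\tau^2=\tau+1$ or $\tau^3=\tau^2+\tau+1$, respectively. □

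**Remark 8.** Under the classical conditions, Theorem 6 applies with $a=b=p$. For (4), conditions (8) and (12) are equivalent, so Theorem 4 applies with $\hat p=2p$. If $0<q<\infty$, then $\rho>\rho'$, and $\rho'$ exceeds the root of (3).

Now consider [3, Theorem 3], and denote its constants $a,b,c,d$ by $\bar a,\bar b,\bar c,\bar d$. Its radius $r_*$ solves

$$r\big[2l_*^0+l_*+\bar a+\bar b+\bar c+\bar d+2(q_*^0+q_*)r\big]=1.$$

On $U(x_*,r_*)\subset D$, its hypotheses imply those of Theorem 6 with

$$l=l_*,\quad l_0=\min\{l_*^0,l_*\},\quad q=\min\{q_*^0,q_*\},\quad a=\bar a+qr_*,\quad b=\min\{\bar b,\ \bar c+2q_*r_*\}.$$

At $r=r_*$, the bracket in (19) is at most $2l_*^0+l_*+\bar a+2b+4qr_*$. Hence $\rho'\ge r_*$, provided that (17) holds with $b\le\min\{\bar b,\bar c+\bar d\}$. This proviso holds if $2q_*r_*\le\bar d$. It always holds for (4), since symmetry and [3, (10)] give (12) with $p=\bar d$.

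**Remark 9.** The theorem in [3] itself needs a restriction. Its proof replaces $\|x_n-x_{n-1}\|$ by $\|x_{n-1}-x_*\|$. The constant $\bar d$ absorbs the resulting error when $2q_*r_*\le\bar d$, but the estimate [3, (13)] fails in general.

To see this, let $D$ be the open unit ball of $(\mathbb R^2,\|\cdot\|_1)$, with standard basis $e_1,e_2$. Take $F(u)=u$, $Q=0$, $\chi(s)=0.1\sin10s$, and

$$Q(u,v)h=\chi(v_1)\,\omega(u-v,h)\,e_1,\qquad\omega(k,h)=k_2h_1-k_1h_2.$$

A divided difference of order two is

$$(Q(u,v,w)k)h=\big(\chi[v_1,w_1]\,k_1\,\omega(u-v,h)-\chi(w_1)\,\omega(k,h)\big)e_1,$$

where $\chi[\cdot,\cdot]$ is the scalar divided difference. The hypotheses of [3] hold with $l_*^0=l_*=\bar a=\bar c=0$, $\bar b=2$, $\bar d=0.1$ and $q_*^0=q_*=1$, so $r_*>0.3$. For $x_{-2}=e_2/4$, $x_{-1}=0$ and $x_0=se_1$, we get $\|x_1\|=s\chi(s)/(4+\chi(s))\sim s^2/4$ as $s\downarrow0$. The claimed bound is $0.1s^2/(1-2s)$.

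## 4. OPTIMALITY OF THE RADII

**Definition 10.** Fix a class of problems and the constants in its conditions. A number $r>0$ is *admissible* if, for every problem of the class with $R=r$ and all starting points in $U(x_*,r)$, process (2) is well defined, stays in that ball and converges to $x_*$.

This is the conclusion of the local theorems in [3, 10] and above. When $D=U(x_*,r)$, an iterate outside the ball stops the solver.

All our examples follow one pattern. Let $E_1=E_2=E$ and $x_*=0$. Let $e$ be a unit vector and $\xi$ a functional with $\|\xi\|=\xi(e)=1$. For $t>0$, let $g_t$ be the odd $C^1$ function with

$$g_t'(s)=\max\{-2l_0s,\ 2l_0t-2l(t-s)\}\quad(0\le s\le t),\qquad g_t'(s)=2l_0t\quad(s>t).$$

Then $g_t'$ is $2l$-Lipschitz and $|g_t'(s)|\le2l_0|s|$. Also $g_t'(t)=2l_0t$ and $tg_t'(t)-g_t(t)=\lambda t^2$. Thus

$$F(u)=u-g_t(\xi(u))\,e$$

satisfies (6) and (7) with $\Gamma=I$. We take $x_0=te$, and choose $Q$, $x_{-1}$ and $x_{-2}$ so that $Q(0)=0$, $Q(0,0)=0$, $\|x_{-1}\|=\|x_{-2}\|=t$ and

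$$Q(x_0)=-\alpha t^2e,\qquad B_0e=-(2\alpha t+\gamma t^2)e, \tag{21}$$

where $\alpha,\gamma\ge0$ do not depend on $t$. Then

$$A_0e=(1-\delta(t))e,\qquad A_0x_0-H(x_0)=-\mu(t)x_0, \tag{22}$$

with $\delta(t)=2(l_0+\alpha)t+\gamma t^2$ and $\mu(t)=(\lambda+\alpha)t+\gamma t^2$.

If these problems belong to the class, then $r$ is not admissible whenever

$$\delta(r)+\mu(r)=(L+3\alpha)r+2\gamma r^2>1. \tag{23}$$

Indeed, suppose that $A_0$ is invertible for every $t<r$. Then $\delta(t)<1$ for those $t$, and $x_1=-\mu(t)x_0/(1-\delta(t))$. By (23), $\|x_1\|>r$ for $t$ close to $r$.

**Theorem 11.** *Let $E\ne\{0\}$ be any real Banach space, let $0\le l_0\le l$ and $p>0$, and put $r_N=1/(L+3p)$. Consider problems in $E$ with divided difference (4).*

(a) *Under the conditions of Theorem 4 with $\hat p=p$, the largest admissible radius is $r_N$, for every $q\in[0,\infty]$. For $q=\infty$, there is a problem satisfying these conditions on all of $E$ for which (2) has a cycle of period two on the sphere of radius $r_N$.*

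(b) *Under the classical conditions with $q>0$, the radius $r_N$ is admissible if and only if $\dim E=1$.*

*Proof.* (a) Theorem 4 shows that $r_N$ is admissible. The map $Q(u)=-p\,\xi(u)^2e$ satisfies (10) with $q=0$. It satisfies (12) and (13) with $\hat p=p$ by Proposition 5(c), where $S$ is a point. With $x_{-2}=x_{-1}=x_0$, (21) holds for $\alpha=p$ and $\gamma=0$. So (23) excludes every $r>r_N$.

For the cycle we adapt the classical example for Newton's solver (see [13, 14]). Take

$$Q(u)=-p\,\xi(u)|\xi(u)|\,e,\qquad t=r_N,\qquad x_{-2}=x_0=-x_{-1}=te.$$

Proposition 5(c) again gives $\hat p=p$. Whenever $x_{n-2}=x_n$, we have $A_n=H'(x_n)$. The operator $H'(\pm te)=I-\delta(t)\xi(\cdot)e$ is invertible, and (22) holds with $\mu(t)=1-\delta(t)>0$. Hence $x_1=-x_0$. Since $H$ is odd, $x_n=(-1)^nx_0$ for all $n$.

(b) In dimension one, use Proposition 5(a) and Theorem 4.

Let $\dim E\ge2$. Choose an operator $W=(\xi,\eta)$ of norm one from $E$ onto the Euclidean plane. After a rotation, $(1,0)$ is a limit of points $We$ with $\|e\|=1$. Fix a unit vector $v$ with $c=\eta(v)>0$. For small $\sigma>0$, put

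$$Q(u)=-f(Wu)\,e,\qquad f(s_1,s_2)=\alpha s_1^2-\sigma s_1s_2^2.$$

The Hessian of $f$ is

$$2\begin{pmatrix}\alpha&-\sigma s_2\\-\sigma s_2&-\sigma s_1\end{pmatrix}.$$

On the disc of radius $r_N$ its eigenvalues are $2\alpha+O(\sigma^2)$ and $O(\sigma)$, uniformly for $\alpha\in[p/2,p]$. Thus (8) holds with $\alpha=p-C\sigma^2$ for a suitable constant $C$. Since $Q'''=O(\sigma)$, the Hermite–Genocchi divided difference of order two satisfies (9) for small $\sigma$.

Take $x_0=te$ and $x_{-1}=x_{-2}=tv$. Suppose first that $We=(1,0)$. Then

$$Q'(u)e=-(2\alpha\xi(u)-\sigma\eta(u)^2)e,\qquad B_0=2Q(te,tv)-Q'(tv).$$

The mean of $\eta^2$ over $[te,tv]$ is $c^2t^2/3$, so (21) holds with $\gamma=\sigma c^2/3$. For small $\sigma$ we have $\delta(r_N)<1$ and

$$\delta(r_N)+\mu(r_N)=1-3C\sigma^2r_N+\tfrac23\sigma c^2r_N^2>1.$$

Fix $t<r_N$ with $t\mu(t)/(1-\delta(t))>r_N$.

For a general unit vector $e$, relations (22) still hold, with coefficients that are continuous functions of $We$. At $(1,0)$ these functions take the values just computed. Choosing $We$ close enough to $(1,0)$ therefore gives $\|x_1\|>r_N$. □

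The next theorem measures the loss in (b) in the worst space.

**Theorem 12.** *Consider the classical conditions with $0\le l_0\le l$, $p>0$ and $0\le q\le\infty$. Let $\rho$ be given by (14) with $\hat p=2p$, and $\rho'$ by (19) with $a=b=p$. The following statements hold in $E=(\mathbb R^3,\|\cdot\|_1)$, and hence for the class of all real Banach spaces.*

(a) *For integral divided differences, $\rho$ is the largest admissible radius if $3q\rho\le p$. In all cases, no $r>\frac{15}{11}\rho$ is admissible.*

(b) *For arbitrary divided differences, $\rho'$ is the largest admissible radius if $3q\rho'\le p$. In all cases, no $r>\frac74\rho'$ is admissible.*

*Proof.* The radii $\rho$ and $\rho'$ are admissible by Theorems 4 and 6. Fix $r>0$ and put $q'=\min\{q,p/(3r)\}$. Let $e_1,e_2,e_3$ be the standard basis, $e=e_1$ and $\xi(u)=u_1$.

Define a number $\alpha$ and a trilinear form $T$ by the values $T_{ijk}=T(e_i,e_j,e_k)$ below. All unlisted values are zero.

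- In case (a), $\alpha=p$, and $T_{ijk}=-q'$ for every permutation $(i,j,k)$ of $(1,2,3)$.
- In case (b), $\alpha=p-q'r$ and $T_{213}=-q'$. For $j=2,3$, put $T_{j11}=T_{11j}=q'$ and $T_{1j1}=-q'$.

In both cases $\|T\|\le q'$. Set

$$Q(u)=-\big[\alpha u_1^2+T(u,u,u)\big]e_1,$$

$$Q(u,v)h=-\big[\alpha(u_1+v_1)h_1+T(h,u,u)+T(v,h,u)+T(v,v,h)\big]e_1.$$

For $h=u-v$ the sum telescopes, so $Q(u,v)$ is a divided difference of $Q$. In case (a) the form $T$ is symmetric, and $Q(u,v)$ coincides with (4).

*Condition (8).* The derivatives of the last bracket with respect to $u$ and to $v$, in the direction $k$, are

$$\alpha h_1k_1+T(h,k,u)+T(h,u,k)+T(v,h,k),$$

$$\alpha h_1k_1+T(k,h,u)+T(k,v,h)+T(v,k,h).$$

Because the norm is $\|\cdot\|_1$, it suffices to bound these by $p$ for basis vectors $h,k$ and $\|u\|,\|v\|<r$. Unless $h=k=e_1$, both have modulus at most $3q'r\le p$. If $h=k=e_1$, both equal $p$ in case (a). In case (b) they equal $\alpha+q'(v_2+v_3)$ and $\alpha+q'(u_2+u_3)$, which have modulus at most $p$.

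*Condition (9).* A divided difference of order two is

$$(Q(u,v,w)k)h=-\big[\alpha h_1k_1+T(k,h,u)+T(k,v,h)+T(w,k,h)\big]e_1.$$

It is $q'$-Lipschitz in $u$.

*The first step.* Take $x_0=te_1$, $x_{-1}=te_2$ and $x_{-2}=te_3$. Since $T_{111}=0$,

$$Q(x_0)=-\alpha t^2e_1,\qquad B_0e_1=-\big[2\alpha t+(T_{211}+T_{113}-T_{213})t^2\big]e_1.$$

So (21) holds with $\gamma=q'$ in case (a) and $\gamma=3q'$ in case (b). By (23), $r$ is not admissible if

$$r\big[L+3p+m\min\{qr,\ p/3\}\big]>1, \tag{24}$$

where $m=2$ in case (a) and $m=3$ in case (b).

The left side of (24) is strictly increasing in $r$. In case (a), it equals one at $r=\rho$ if $3q\rho\le p$. If $3q\rho>p$ and $r>\frac{15}{11}\rho$, it equals

$$r\big(L+\tfrac{11}3p\big)>\rho(L+5p)\ge1.$$

In case (b), it equals one at $r=\rho'$ if $3q\rho'\le p$. Otherwise, for $r>\frac74\rho'$, it equals $r(L+4p)>\rho'(L+7p)\ge1$. □

## 5. NUMERICAL EXAMPLE

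**Example 13.** In $C[0,1]$, consider the Hammerstein equation

$$x(s)-\int_0^12st\,\varphi(x(t))\,dt=0,\qquad\varphi(u)=\frac{2(1-\cos\omega u)}{\omega^2}.$$

Take $F(x)=x$, $x_*=0$ and the divided difference (4). The linear integral operator has norm one. Hence $l_0=l=0$, $q=\omega/3$, and $p=\hat p=1$ by Proposition 5(c).

We also consider $\varphi(u)=u|u|$, for which again $p=\hat p=1$. No finite $q$ exists in this case, because the left side of (18) equals $c$ at the constant functions $c$ and $-c$, for every $c>0$. Table 1 lists the radii.

| Nonlinearity | Radius (3) | Theorem 6 | Theorem 4, $\hat p=2p$ | Theorem 4, $\hat p=p$ |
|---|---|---|---|---|
| $\omega=3$ | 0.250 | 0.264 | 0.281 | 0.333 |
| $\omega=30$ | 0.125 | 0.153 | 0.200 | 0.333 |
| $\omega=300$ | 0.046 | 0.143 | 0.200 | 0.333 |
| $u\lvert u\rvert$ | not applicable | 0.143 | 0.200 | 0.333 |

Table 1. Convergence radii for Example 13, rounded to three decimals.

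The refined constants of [3] do not prevent the radius from shrinking. If $r_*>\pi/(2\omega)$, then [3, (11)], applied to constant functions near $\pi/(2\omega)$, forces $q_*\ge\omega/3$. Since $2q_*r_*^2\le1$, we obtain

$$r_*\le\max\Big\{\frac{\pi}{2\omega},\ \sqrt{\frac3{2\omega}}\Big\}.$$

Thus the ratio of our radius $1/3$ to $r_*$ is unbounded as $\omega\to\infty$.

## 6. CONCLUSIONS

A second order condition is used to obtain the order $1.839\ldots$, but it is not needed for a convergence ball comparable to Newton's. With integral divided differences and the paired Lipschitz condition, solver (2) has Newton's optimal radius in every real Banach space. This includes systems with entrywise bounds in the maximum norm, and Hammerstein equations.

Under the classical conditions, we have found the largest admissible radii over all Banach spaces, for both integral and arbitrary divided differences, when $3qr\le p$. Outside that range we have determined them only within the factors $15/11$ and $7/4$, and their exact values remain open.
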